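# Linear Convergence Without Error Bounds for Maximal Coding Rate Reduction on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

In practice, the maximal coding rate reduction (MCR²) objective is maximized over unit-norm features, and ReduNet unrolls projected gradient ascent for this problem. The existing linear convergence theory covers only a penalized surrogate and rests on a local error bound. We show that normalization destroys the error bound but almost surely preserves linear convergence. Consider the maximizers at which each class spreads its $N_k$ samples over its own $r_k<N_k$ dimensions. Around them, the error bound holds if and only if every pair $(N_k,r_k)$ is coprime. Nevertheless, almost every trajectory that approaches them converges linearly, because cross-ratios of the features are asymptotically conserved. More generally, when each class has more samples than feature dimensions, an arbitrarily small generic change of the class radii gives almost sure linear convergence to a local maximizer, for every dimension, number of classes, and precision. An example shows that this change cannot always be omitted. Finally, for sufficiently many Gaussian inputs, we bound the asymptotic rate explicitly. At balanced maximizers, the bound depends only on the precision.

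## 1 Introduction

The MCR² principle (Yu et al., 2020) learns representations by expanding the volume of all features while compressing the volume of each class. The objective grows with the scale of the features, so that scale must be fixed. Implementations do so by placing every feature on the unit sphere. In particular, a ReduNet layer (Chan et al., 2022) with known class memberships is a gradient step followed by this normalization. The convergence rate of that iteration therefore determines how the depth of the network grows with the desired accuracy.

Optimization theory has so far replaced the constraint by a quadratic penalty. For the penalized problem, Wang et al. (2024) described the local maximizers and established the strict saddle property. Wang, Chen, Liu, and Jiang (2026) then proved an error bound around the local maximizers and deduced linear convergence. They left the constrained problem open. Two questions thus remain: does the normalized problem satisfy an error bound, and does the iteration behind ReduNet converge linearly?

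### 1.1 Main Contributions

The two questions have different answers.

- **The error bound depends on arithmetic.** We give a necessary and sufficient coprimality condition for it to hold around the orthogonal maximizers (Theorem 1). When the condition fails, some trajectories converge sublinearly.

- **Linear convergence holds almost surely.** Almost every trajectory avoids the maximizers at which the error bound fails (Theorem 2). This covers all orthogonal maximizers and the regime of many small classes. After a generic perturbation of the $K$ class radii, it covers every dimension below the class sizes. Proposition 1 shows that some such qualification is necessary.

- **The rate can be dimension-free.** For Gaussian classes, we prove a spectral gap that holds simultaneously for all configurations the iteration can reach. This gives an explicit asymptotic rate (Theorem 3).

### 1.2 Related Works

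**Geometry of MCR².** Yu et al. (2020) and Chan et al. (2022) characterized global maximizers under class-wise norm and rank constraints. Wang et al. (2024) related the global solutions of the class-wise and penalized problems for special parameters. These results give no convergence rate under sample-wise normalization.

**Unit-norm tight frames.** At an orthogonal maximizer, each class is a unit-norm tight frame of its subspace. Dykema and Strawn (2006) showed that such frames form a manifold in the coprime case. For the frame potential of Benedetto and Fickus (2003), Casazza et al. (2012) proved local linear convergence of gradient descent under coprimality and identified orthogonal splittings as the obstruction. Theorem 1 finds the same obstruction in MCR². Mixon et al. (2021) used the fact that the gradient flow of the frame potential preserves general position. In MCR², classes lose rank in the limit, so that conservation law alone does not control the limiting frame. Overcoming this is the main step of our proof. Franks and Moitra (2020) used spectral gaps of random frames in a related way to analyze Tyler's estimator.

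**Error bounds and singular solution sets.** Near local optima of $C^2$ functions, the error bound, the Polyak–Łojasiewicz (PŁ) inequality, and the Morse–Bott property are equivalent (Rebjock and Boumal, 2025). In matrix factorization, they can fail at special minimizers (Josz and Ouyang, 2026; Elhishi et al., 2026), while an imbalance between the factors can still produce a linear rate (Xiong et al., 2024). Our cross-ratios play a role similar to that imbalance.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $[A,B]=AB-BA$. The projector onto $z^\perp$ is $\Pi_z$. A sequence converges *linearly* to $Z^*$ if $\limsup_t\|Z^t-Z^*\|_F^{1/t}<1$.

**Definition 1.** Consider maximizing a smooth function on a Riemannian manifold.

(i) A *second-order point* is a critical point with negative semidefinite Hessian.

(ii) A *regular maximizer* is a second-order point lying on a submanifold of critical points whose tangent space is the kernel of the Hessian.

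By the Morse–Bott lemma, a regular maximizer is a local maximizer, and both the error bound and the PŁ inequality hold near it.

## 2 Main Results

### 2.1 Problem Setup

Let $d,K\ge2$ and $Z=[Z_1\ \cdots\ Z_K]\in\mathbb R^{d\times N}$, where the $N_k$ columns of $Z_k$ are the features $z_i$ of class $k$. For a precision $\epsilon>0$, set
$$\tau=\frac{\epsilon^2}{d},\qquad \pi_k=\frac{N_k}{N},\qquad \Sigma_k=\frac{Z_kZ_k^T}{N_k},\qquad \Sigma=\sum_k\pi_k\Sigma_k .$$
We study
$$\max_{Z\in\mathcal M}\ F(Z):=\frac12\log\det\Big(I+\frac{\Sigma}{\tau}\Big)-\sum_{k=1}^K\frac{\pi_k}{2}\log\det\Big(I+\frac{\Sigma_k}{\tau}\Big), \tag{1}$$
where $\mathcal M=\{Z:\|z_i\|^2=a_k\text{ for all }i\text{ in class }k\}$. The standard problem has $a=(a_1,\dots,a_K)=\mathbf 1$.

Define $E=(\tau I+\Sigma)^{-1}$, $C_k=(\tau I+\Sigma_k)^{-1}$, and $A_k=E-C_k$. Then $\nabla_{z_i}F=A_kz_i/N$ for $i$ in class $k$. Projected gradient ascent is the iteration $Z^{t+1}=\Phi(Z^t)$ given by
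$$z_i^+=\theta_i\,(I+\eta A_k)z_i, \tag{2}$$
where $\theta_i>0$ restores the norm. Throughout, we fix $0<\eta\le\tau/5$.

For $a=\mathbf 1$, call a vector $r$ of positive integers *admissible* if $r_k\le N_k$, $\sum_kr_k\le d$, and
$$\tau^2<\pi_k/r_k^2\quad\text{whenever }r_k\ge2 .$$
The last requirement is the precision condition of Yu et al. (2020). The representations that MCR² is designed to produce are
$$\mathcal Z_r=\big\{Z\in\mathcal M:\ \Sigma_k=P_k/r_k\text{ for mutually orthogonal projectors }P_k\text{ of rank }r_k\big\}.$$
These sets are nonempty, since $\mathbb R^m$ has a unit-norm tight frame of $n$ vectors for every $n\ge m$ (Benedetto and Fickus, 2003).

We also use the functions $e(x)=1/(\tau+x)$ and
$$\psi_k(y):=e(\pi_ky)-e(y)=\frac{1-\pi_k}{\pi_ky+(1+\pi_k)\tau+\tau^2/y}. \tag{3}$$
The derivative $\psi_k'(y)$ has the sign of $\tau^2-\pi_ky^2$.

### 2.2 Main Theorems

We first determine when the error bound holds.

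**Theorem 1.** *Let $a=\mathbf 1$ and let $r$ be admissible. Then $\mathcal Z_r$ consists of local maximizers of Problem (1). An error bound*
$$\operatorname{dist}(Z,\mathcal Z_r)\le\kappa\,\|\operatorname{grad}F(Z)\|_F \tag{4}$$
*holds on a neighborhood of $\mathcal Z_r$ in $\mathcal M$ if and only if each class satisfies $r_k=N_k$ or $\gcd(N_k,r_k)=1$. Otherwise, there are initial points arbitrarily close to $\mathcal Z_r$ from which (2) converges to a point of $\mathcal Z_r$, but not linearly.*

For instance, take $K=4$, $N_k=200$, $d=64$, and $\epsilon=0.5$, as in the synthetic experiment of Wang et al. (2026). The bound (4) fails at the balanced ranks $r_k=16$. Our main result shows that such failures almost never affect the algorithm.

**Theorem 2.** *For every $Z^0\in\mathcal M$, the iteration (2) converges to a point $Z^*$. Moreover, the following hold.*

*(i) (General case) Suppose that $N_k>d$ for all $k$. For almost every $a$ in a neighborhood of $\mathbf 1$ and almost every $Z^0$, the limit is a local maximizer and the convergence is linear.*

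*(ii) (Orthogonal limits) Let $a=\mathbf 1$. For almost every $Z^0$:*

- *If $Z^*\in\mathcal Z_r$ for an admissible $r$, the convergence is linear.*
- *If the classes of $Z^*$ are mutually orthogonal, then $Z^*$ lies in such a set, provided that*
$$\tau^2\notin\Big\{\frac{\pi_k}{p^2},\ \frac{\pi_k(N_k-1)}{pN_k^2}\ :\ 1\le k\le K,\ 1\le p\le d\Big\}. \tag{5}$$
- *If $K=2$ or $d\ge N$, the classes of $Z^*$ are mutually orthogonal.*

*(iii) (Many classes) Let $a=\mathbf 1$ and $d<N_k<N/d$ for all $k$. For almost every $Z^0$, the limit is a global maximizer and the convergence is linear.*

We make two comments.

- No proximity to a maximizer is assumed. The conclusions apply to any initial distribution with a density, including arbitrary data with a small amount of noise.
- The perturbation in (i) does not remove the obstruction in Theorem 1, because samples of the same class still have equal norms. It removes coincidences such as the following one between different classes.

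**Proposition 1.** *Let $a=\mathbf 1$, $d=2$, $K=3$, and $N_1=N_2+N_3$. For every $\epsilon>0$, there is a nonempty open set of initial points from which (2) converges to a global maximizer. For almost all of them, the convergence is not linear.*

Hence (i) can fail at $a=\mathbf 1$, and the inequality $N_k<N/d$ in (iii) must be strict. Our last result quantifies the rate.

**Theorem 3.** *Let $a=\mathbf 1$ and $z_i^0=x_i/\|x_i\|$, where the $x_i$ are independent with law $\mathcal N(0,\Gamma_k)$ in class $k$ and the $\Gamma_k\succ0$ are arbitrary. Suppose that $N_k\ge Cd^2(d^2+\log(K/\delta))$ for all $k$, where $C$ is an absolute constant. With probability at least $1-\delta$, if $Z^*\in\mathcal Z_r$ for an admissible $r$, then*
$$\limsup_{t\to\infty}\|Z^t-Z^*\|_F^{1/t}\le1-\tfrac56\,\eta\,\omega .$$
*Here, with $y_k=1/r_k$ and $s_k=\pi_ky_k$,*
$$\omega=\min\Big\{\min_k\psi_k(y_k),\ \min_{k\ne l}(s_k+s_l)e(s_k)e(s_l),\ \min_{k:\,r_k\ge2}\tfrac12y_k|\psi_k'(y_k)|\Big\}.$$
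*In particular, for $\pi_k=1/K$, $r_k=d/K$, $\epsilon\le1$, and $\eta=\tau/5$, the rate is at most $1-\epsilon^2/432$.*

## 3 Proof Overview of Main Results

The technical ingredients are in Appendix A, and the proofs of the results above are in Appendix B. Join two samples of a class when they are not orthogonal, and call the resulting connected components *blocks*. A class is *connected* if it has one block. A block is *dependent* if its vectors are linearly dependent, and *independent* otherwise.

### 3.1 Proof Sketch of the Error-Bound Criterion

Each block of a tight frame has $N_k/r_k$ vectors per dimension. Coprimality therefore forces connectedness, which makes the maximizer regular.

At a frame with two dependent blocks, variance moves between the blocks only at second order. The objective then resembles $-(u^2-v^2)^2$, where $u$ and $v$ tilt each block toward the other. This function has no error bound at the origin, and convergence along $v=0$ is sublinear.

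### 3.2 Proof Sketch of Convergence Rate

The gradient flow of this model conserves $uv$, so almost no trajectory reaches the origin. We find an analogue of $uv$ for the iteration (2).

**Step 1: Cross-ratios.** Each step applies one linear map to a whole class and rescales its samples. If the class already has its limiting rank, this preserves the cross-ratios of the coefficients in its linear dependencies.

**Step 2: Loss of rank.** In general, the coefficients are also driven by the components that disappear in the limit. These decay geometrically, so each suitably normalized coefficient has a limit. That limit is a Lipschitz function of the starting point, and it vanishes only on a null set (Lemma 4). Thus each class almost surely ends with at most one dependent block (Proposition 2).

**Step 3: Regularity of the limit.** We decompose $\mathbb R^d$ into subspaces invariant under all class covariances. This reduces regularity to connectedness and a scalar linear system (Proposition 3). We verify these conditions in each case of Theorem 2.

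**Step 4: Explicit rate.** We prove a Poincaré inequality for normalized Gaussian vectors whose constant does not depend on the covariance. Its empirical version holds for all linear images of the data, hence along the whole trajectory (Lemma 8).

## 4 Conclusions

Sample-wise normalization makes the MCR² maximizer set singular, so its convergence theory cannot rest on a uniform error bound. Asymptotically conserved quantities take its place and give linear convergence almost surely. Our rates are asymptotic and do not bound the time needed to reach the linear regime. For $a=\mathbf 1$, we have not classified the rates at non-orthogonal limits outside Theorem 2(iii). We also do not treat the estimated class memberships that ReduNet uses for unlabeled inputs.

## References

- P.-A. Absil, R. Mahony, B. Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16.
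- H. Attouch, J. Bolte, B. F. Svaiter (2013). Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137.
- J. J. Benedetto, M. Fickus (2003). Finite normalized tight frames. *Adv. Comput. Math.* 18.
- P. G. Casazza, M. Fickus, D. G. Mixon (2012). Auto-tuning unit norm frames. *Appl. Comput. Harmon. Anal.* 32.
- K. H. R. Chan, Y. Yu, C. You, H. Qi, J. Wright, Y. Ma (2022). ReduNet: A white-box deep network from the principle of maximizing rate reduction. *JMLR* 23.
- K. Dykema, N. Strawn (2006). Manifold structure of spaces of spherical tight frames. *Int. J. Pure Appl. Math.* 28.
- A. Elhishi, C. Roux, A. d'Aspremont (2026). Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289.
- C. Franks, A. Moitra (2020). Rigorous guarantees for Tyler's M-estimator via quantum expansion. *COLT*.
- M. W. Hirsch, C. C. Pugh, M. Shub (1977). *Invariant Manifolds*. Springer.
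- C. Josz, W. Ouyang (2026). Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553.
- J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht (2019). First-order methods almost always avoid strict saddle points. *Math. Program.* 176.
- P. Massey, M. Ruiz, D. Stojanoff (2008). The structure of minimizers of the frame potential on fusion frames. arXiv:0811.3159.
- D. G. Mixon, T. Needham, C. Shonkwiler, S. Villar (2021). Three proofs of the Benedetto–Fickus theorem. arXiv:2112.02916.
- G. Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Q. Rebjock, N. Boumal (2025). Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. *Math. Program.*
- R. Schneider, A. Uschmajew (2015). Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality. *SIAM J. Optim.* 25.
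- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- P. Wang, P. Chen, H. Liu, R. Jiang (2026). A local geometric analysis of maximal coding rate reduction via error bounds. arXiv:2610.05072.
- P. Wang, H. Liu, D. Pai, Y. Yu, Z. Zhu, Q. Qu, Y. Ma (2024). A global geometric analysis of maximal coding rate reduction. *ICML*.
- N. Xiong, L. Ding, S. S. Du (2024). How over-parameterization slows down gradient descent in matrix sensing. *ICLR*.
- Y. Yu, K. H. R. Chan, C. You, C. Song, Y. Ma (2020). Learning diverse and discriminative representations via the principle of maximal coding rate reduction. *NeurIPS*.

# Appendices

## A Technical Ingredients

### A.1 Preliminary Results

A dot denotes the derivative in a direction $\dot Z$. For example, $\dot\Sigma_k=(Z_k\dot Z_k^T+\dot Z_kZ_k^T)/N_k$. Unless stated otherwise, $k$ is the class of the sample $i$.

A point is critical if and only if $A_kz_i=\mu_iz_i$ for some scalars $\mu_i$. At such a point, $\mathcal H:=N\operatorname{Hess}F$ is given by
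$$(\mathcal H\dot Z)_i=\Pi_{z_i}\big(\dot A_kz_i+(A_k-\mu_iI)\dot z_i\big), \tag{6}$$
and the quadratic form of the Hessian is
$$Q(\dot Z)=\frac1N\sum_i\dot z_i^T(A_k-\mu_iI)\dot z_i-\frac12\operatorname{tr}\big((E\dot\Sigma)^2\big)+\sum_k\frac{\pi_k}2\operatorname{tr}\big((C_k\dot\Sigma_k)^2\big). \tag{7}$$

**Lemma 1.** *(i) Every trajectory converges to a critical point, and does so linearly if the PŁ inequality holds near the limit. Trajectories starting sufficiently close to a local maximizer stay in any prescribed neighborhood of it.*

*(ii) Preimages of null sets under $\Phi$ are null, and almost every trajectory converges to a second-order point.*

*(iii) At a second-order point, $D\Phi=I+\eta\Theta\mathcal H$, where $\Theta$ multiplies column $i$ by $\theta_i\ge5/6$. This operator is self-adjoint for the $\Theta^{-1}$-weighted inner product, and its spectrum lies in $(0,1]$.*

*Proof.* The map $N\nabla F$ is Lipschitz with constant $9/(2\tau)$ (Wang et al., 2026, Lemma 5, without the penalty), and $\|A_k\|\le1/\tau$. Since $Z^+$ is the point of $\mathcal M$ nearest to $Z+N\eta\nabla F(Z)$,
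$$F(Z^+)-F(Z)\ge\frac1{2N}\Big(\frac1\eta-\frac9{2\tau}\Big)\|Z^+-Z\|_F^2 .$$
Also $\|z_i^+-z_i\|\ge\|\Pi_{z_i}z_i^+\|\ge\frac56\eta\|\Pi_{z_i}A_kz_i\|$. These are the sufficient-ascent and safeguard conditions. As $F$ is analytic and $\mathcal M$ is compact, (i) follows from the Łojasiewicz convergence theorems (Absil et al., 2005; Attouch et al., 2013; Schneider and Uschmajew, 2015).

Column $i$ of $D\Phi[\dot Z]$ is $\theta_i\Pi_{z_i^+}(\dot Z+N\eta\nabla^2F[\dot Z])_i$. The angle between $z_i$ and $z_i^+$ has sine at most $1/5$, so $\|\Pi_{z_i^+}\dot z_i\|\ge0.97\|\dot z_i\|$. Since $N\eta\|\nabla^2F\|\le0.9$, the map $\Phi$ is a local diffeomorphism.

At a critical point, $\theta_i=1/(1+\eta\mu_i)$. The same formula then shows that $D\Phi=I+\eta\Theta\mathcal H$ and that $\Theta^{-1}D\Phi$ is symmetric positive definite. This proves (iii). If $\mathcal H$ has a positive eigenvalue, then $D\Phi$ has an eigenvalue above one. For a local diffeomorphism, the points converging to such fixed points form a null set (Lee et al., 2019). This proves (ii). ∎

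**Lemma 2.** *Let $G$ be the Gram matrix of a block. The map $\Omega\mapsto\operatorname{diag}[G,\Omega]$ sends the skew matrices onto the vectors with zero sum.*

*Proof.* A diagonal matrix is orthogonal to every $[G,\Omega]$ exactly when it commutes with $G$. By connectedness, it is then scalar. ∎

**Lemma 3.** *For $a$ in a neighborhood of $\mathbf 1$, every second-order point satisfies*
$$A_kZ_k=\nu_kZ_k\ \text{ with }\nu_k>0,\qquad[\Sigma,\Sigma_k]=0,\qquad A_k\preceq0\ \text{ on }\ker\Sigma_k .$$

*Proof.* Suppose that $\mu_i\ne\mu_j$ within a class. Then $z_i\perp z_j$. The direction $\dot z_i=z_j$, $\dot z_j=-z_i$ has $\dot\Sigma_k=0$ and $Q=0$, so it lies in the kernel of the semidefinite Hessian. But (6) gives $(\mathcal H\dot Z)_i=(\mu_j-\mu_i)z_j\neq0$. Hence each class has a common multiplier $\nu_k$.

The matrix $E\Sigma_k=(\nu_kI+C_k)\Sigma_k$ is symmetric, so $\Sigma$ commutes with $\Sigma_k$. A joint eigenvector with respective eigenvalues $s$ and $x>0$ satisfies
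$$e(s)-e(x)=\nu_k . \tag{8}$$
On $\ker\Sigma_k$ we have $A_k=E-I/\tau\preceq0$.

Let $a=\mathbf 1$ and suppose that $\nu_k\le0$. Then (8) gives $\Sigma_k\preceq\Sigma$. Their traces agree, so $\Sigma_k=\Sigma$ and $A_k=0$. Moving one sample of class $k$ now gives $Q=\frac12(\pi_k-\pi_k^2)\operatorname{tr}((E\dot\Sigma_k)^2)>0$, a contradiction. Limits of second-order points are second-order points, so by compactness $\nu_k>0$ also holds for $a$ near $\mathbf 1$. ∎

From now on, $a$ lies in this neighborhood. We will use the following consequence of Lemmas 2 and 3. Let $Z_I$ be a block of a second-order point, and suppose that $\langle Z_I,\dot Z_I\rangle=0$. Adding $Z_I\Omega$ to $\dot Z_I$, for a suitable skew $\Omega$, makes every column tangent to its sphere. It changes neither $\dot\Sigma_k$ nor the value of (7). We call this *correcting* the direction.

### A.2 Asymptotically Conserved Quantities

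The next lemma is a scalar version of the asymptotic phase construction in invariant manifold theory (Hirsch et al., 1977).

**Lemma 4.** *Let $\Phi$ be a $C^1$ map near a fixed point $0\in\mathbb R^n$, with $\|D\Phi(0)\|\le1$. Let scalars $g,\chi$, vectors $w,b$, and a matrix $L$ be $C^1$ functions satisfying*
$$w\circ\Phi=Lw,\qquad g\circ\Phi=\chi g+b^Tw,\qquad w(0)=0,\quad\chi(0)=1,\quad\|L(0)\|<1 .$$
*For every orbit that stays in a sufficiently small closed ball around $0$, the limit*
$$\hat g(x^0)=\lim_{t\to\infty}\frac{g(x^t)}{\chi(x^0)\cdots\chi(x^{t-1})}$$
*exists. If some vector $v$ has $Dw(0)v=0$ and $Dg(0)v\ne0$, then the zero set of $\hat g$ is null.*

*Proof.* Choose $\varrho\in(\|L(0)\|,1)$ and $\Lambda>1$ with $\Lambda^2\varrho<1$. Take a ball on which $\|L\|\le\varrho$, $\chi\ge1/\Lambda$, and $\|D\Phi\|\le\Lambda$. Let $\mathcal S$ be the closed set of points whose orbits stay in it. Telescoping gives $\hat g=g+\beta^Tw$ on $\mathcal S$, where
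$$\beta(x^0)^T=\sum_{t\ge0}\frac{b^T}{\chi}(x^t)\ \frac L\chi(x^{t-1})\cdots\frac L\chi(x^0).$$
Two orbits in the ball separate by a factor of at most $\Lambda^t$. Hence term $t$ has size $O((\Lambda\varrho)^t)$ and Lipschitz constant $O((t+1)(\Lambda^2\varrho)^t)$. So $\beta$ is bounded and Lipschitz on $\mathcal S$, with a constant $C$ that remains valid when the ball shrinks.

For $x$ and $x'=x+hv$ in $\mathcal S$,
$$\begin{aligned}|\hat g(x')-\hat g(x)|&\ge|g(x')-g(x)|-C\|w(x')-w(x)\|-C\|x'-x\|\,\|w(x)\|\\&\ge\big(|Dg(0)v|-o(1)\big)|h|,\end{aligned}$$
where $o(1)$ tends to zero with the radius. For a small ball, each line parallel to $v$ thus contains at most one zero of $\hat g$. The zero set is closed, so it is null by Fubini's theorem. ∎

We now exhibit two recursions of this form near a second-order point $Z^*$. By Lemma 1(iii), there is a chart in which $\|D\Phi(Z^*)\|\le1$.

**Within a class.** Let $J$ index a basis, chosen among the samples, of the span $\mathcal U$ of $Z_k^*$. Let $U$ be an orthonormal basis of $\mathcal U$. Near $Z^*$, every other sample of the class has a unique expansion
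$$z_l=Z_Jc_l+w_l,\qquad c_l=(c_{jl})_{j\in J},\quad w_l\in\mathcal U^\perp .$$
Put $M=I+\eta A_k$. By (2),
$$z_l^+=\sum_{j\in J}\frac{\theta_l}{\theta_j}c_{jl}\,z_j^++\theta_lMw_l .$$
Expanding the last term in the same way gives
$$c_{jl}^+=\frac{\theta_l}{\theta_j}\,c_{jl}+b_{jl}^Tw_l,\qquad w_l^+=\theta_l\big(I-Z_J^+(U^TZ_J^+)^{-1}U^T\big)Mw_l, \tag{9}$$
with smooth $b_{jl}$. At $Z^*$, Lemma 3 gives $\theta_l=\theta_j=1/(1+\eta\nu_k)<1$ and $\|M|_{\mathcal U^\perp}\|\le1$. So Lemma 4 applies with $g=c_{jl}$.

**Between collapsed classes.** Suppose that $a=\mathbf 1$, that $\Sigma^*=I/d$, and that every class of $Z^*$ has rank one. Choose one representative from each class. Use it as the basis in (9), and stack all the resulting $w_l$ into a vector $w$. Then $w$ is a submersion at $Z^*$, and it vanishes exactly when all classes have rank one.

On $\{w=0\}$ we have $C_kz_i=e(1)z_i$. Up to scaling, all representatives are therefore multiplied by the same matrix $I+\eta(E-e(1)I)$. Choose a basis of $\mathbb R^d$ among them, and let $c_{jl}$ be the coefficients of the others. Then $c_{jl}^+-(\theta_l/\theta_j)c_{jl}$ vanishes on $\{w=0\}$, so Hadamard's lemma gives
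$$c_{jl}^+=\frac{\theta_l}{\theta_j}\,c_{jl}+b_{jl}^Tw \tag{10}$$
with smooth $b_{jl}$. All $\theta_i$ agree at $Z^*$, since $\nu_k=e(1/d)-e(1)$. So Lemma 4 applies again.

**Proposition 2.** *For almost every $Z^0$, the limit $Z^*$ has the following properties.*

*(i) Each class has at most one dependent block.*

*(ii) If $a=\mathbf 1$, $\Sigma^*=I/d$, and all classes have rank one, then the class representatives do not split into two mutually orthogonal dependent families.*

*Proof.* By Lemma 1, it suffices to consider second-order limits. Suppose that a class of such a point splits into mutually orthogonal dependent families $I_1$ and $I_2$. Choose a basis $J$ among its samples. Choose $i\in I_1\cap J$, $i'\in I_1\setminus J$, $j\in I_2\cap J$, and $j'\in I_2\setminus J$ with $c_{ii'}c_{jj'}\ne0$. The splitting gives $c_{ji'}=c_{ij'}=0$, so the cross-ratio
$$R=\frac{c_{ji'}\,c_{ij'}}{c_{ii'}\,c_{jj'}}$$
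vanishes at this point.

In (9), the numerator and the denominator of $R$ have the same multiplier $\theta_{i'}\theta_{j'}/(\theta_i\theta_j)$. The tangent direction $\dot z_{i'}=z_j$ changes $c_{ji'}$ and no $w_l$ to first order, and the same holds for $\dot z_{j'}=z_i$ and $c_{ij'}$. Apply Lemma 4 to the four coefficients. For almost every orbit that stays in a small ball, $\hat c_{ji'}\hat c_{ij'}$ is nonzero and $\hat c_{ii'}\hat c_{jj'}$ is finite. Along such an orbit, $R$ does not tend to zero.

There are finitely many choices of $(k,I_1,I_2,J,i,i',j,j')$. For each choice, cover the second-order points that admit it by the interiors of countably many of these balls. A trajectory converging to one of these points eventually stays in one ball, and it has $R\to0$. So one of its iterates lies in one of countably many null sets. Lemma 1(ii) proves (i).

The proof of (ii) is the same, with (10) in place of (9). The required directions rigidly rotate the class of $i'$ toward $z_j$, or the class of $j'$ toward $z_i$. ∎

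### A.3 Regularity of the Limit

Fix a second-order point. A *cell* is a minimal nonzero subspace of $\operatorname{range}\Sigma$ that is invariant under all $\Sigma_k$. The range of $\Sigma$ is an orthogonal sum of cells. On a cell $c$ of dimension $m_c$, Lemma 3 and (8) give
$$\Sigma=s_cI,\qquad\Sigma_k=x_{kc}P_{kc},$$
where $P_{kc}$ is a projector of rank $r_{kc}$. Class $k$ *meets* $c$ if $r_{kc}>0$, and then $e(s_c)-e(x_{kc})=\nu_k$.

A cell met by only one class $k$ is *private*. It is a line with $s_c=\pi_kx_{kc}$ and $\psi_k(x_{kc})=\nu_k$. All other cells are *shared*. The classes are mutually orthogonal exactly when no cell is shared.

In a shared cell, $\pi_kx_{kc}<s_c$ for each class that meets it. Indeed, equality would make the range of $P_{kc}$ an invariant subspace met by class $k$ alone. Taking traces gives
$$\sum_kr_{kc}>m_c . \tag{11}$$

The next lemma adapts perturbation arguments for frames and fusion frames (Benedetto and Fickus, 2003; Massey et al., 2008).

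**Lemma 5.** *(i) Every shared cell lies in the eigenspace $V$ of the smallest eigenvalue of $\Sigma$.*

*(ii) If all classes are connected, a class that meets a shared cell has rank one on $V$.*

*Proof.* (i) Let $c$ be shared, and suppose that $\Sigma v=s'v$ with $v\neq0$ and $s'<s_c$. By (11), there are $u_k\in\operatorname{range}P_{kc}$, not all zero, with $\sum_k\pi_ku_k=0$. For a class meeting $c$, equation (8) gives $\Sigma_k\prec x_{kc}I$ on the $s'$-eigenspace. Let $v_k$ in that eigenspace solve $(x_{kc}I-\Sigma_k)v_k=v$.

Rotate class $k$ by $\exp(t\Omega_k)$, where $\Omega_k=v_ku_k^T-u_kv_k^T$. The class terms of $F$ stay constant. Moreover $\dot\Sigma_k=vu_k^T+u_kv^T$, so $\dot\Sigma=0$. Hence
$$Q=\frac12\sum_k\pi_k\operatorname{tr}\big([E,\Omega_k]\dot\Sigma_k\big)=\big(e(s')-e(s_c)\big)\sum_k\pi_k\|u_k\|^2\langle v_k,v\rangle>0,$$
a contradiction.

(ii) Let $W\subseteq V$ be invariant, and write $\Sigma_j=x_jP_j$ on $W$. Let $\mathcal C$ be the space of symmetric operators on $W$ that commute with all $\Sigma_j$. For skew $\Omega_j$ on $W$,
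$$\text{the map }(\Omega_j)\mapsto\sum_j\pi_j[\Omega_j,\Sigma_j]\text{ has range }\mathcal C^\perp. \tag{12}$$
Suppose that there are traceless symmetric $B_j=P_jB_jP_j$, not all zero, with $\sum_j\pi_jB_j\perp\mathcal C$. By (12), we can choose $\Omega_j$ so that $\dot Z_j=(B_j/(2x_j)+\Omega_j)Z_j$ has $\dot\Sigma=0$. Classes that vanish on $W$ are left fixed.

Put $T_j=(I-P_j)\Omega_jP_j$. The contribution of class $j$ to (7) is $\pi_j$ times
$$x_j\big(e(x_j)-e(0)\big)\|T_j\|_F^2+x_j^2e(x_j)e(0)\|T_j\|_F^2+\tfrac12e(x_j)^2\|B_j\|_F^2=\tfrac12e(x_j)^2\|B_j\|_F^2 .$$
After correcting the direction, we obtain $Q>0$. So no such $B_j$ exist.

Now let class $k$ meet a shared cell $c$. If $r_{kc}\ge2$, take $W=c$. Then $\mathcal C=\mathbb RI$, and any nonzero traceless $B_k$ gives a contradiction. Otherwise, suppose that class $k$ also meets a cell $c'\subseteq V$ orthogonal to $c$. Take $W=c\oplus c'$, and let $l\ne k$ meet $c$.

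- Suppose that $l$ does not meet $c'$. For $T\in\mathcal C$, the block of $T$ from $c$ to $c'$ kills $\operatorname{range}P_{lc}$. Its kernel is invariant, so the block vanishes. Take $B_k=uu'^T+u'u^T$ with nonzero $u\in\operatorname{range}P_{kc}$ and $u'\in\operatorname{range}P_{kc'}$.
- Suppose that $l$ meets $c'$. An element of $\mathcal C$ that kills $\operatorname{range}P_k$ kills both cells. So the traceless $B_k$ form a space of dimension at least $\dim\mathcal C-1$, which bounds the number of linear conditions. The traceless $B_l$ supply further unknowns, and a nonzero solution exists.

Both cases are contradictions. ∎

**Proposition 3.** *A second-order point is a regular maximizer if the following conditions hold.*

*(R1) Each class is connected, or its samples are orthogonal to each other and to all other classes.*

*(R2) Every shared cell is an entire eigenspace of $\Sigma$.*

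*(R3) For an orthogonal decomposition into cells, the following system forces all $\dot s_c$ and $\dot x_{kc}$ to vanish, where $(k,c)$ ranges over the pairs that meet:*
$$e(x_{kc})^2\dot x_{kc}-e(s_c)^2\dot s_c=\dot\nu_k,\qquad\sum_k\pi_kr_{kc}\dot x_{kc}=m_c\dot s_c,\qquad\sum_cr_{kc}\dot x_{kc}=0 . \tag{13}$$

*Proof.* By Lemma 5(i) and (R2), there is at most one shared cell $V$, and (13) does not depend on the decomposition. Put $V=\{0\}$ if there is none.

*A family of critical points.* Let $\mathcal T$ consist of the tuples $(R_k)$ of orthogonal maps that fix $V^\perp$ pointwise and satisfy $\sum_k\pi_kR_k\Sigma_kR_k^T=\Sigma$. By (12) with $\mathcal C=\mathbb RI$, this is a manifold near the identity, and its tangent space is given by the linearized equation. For orthogonal $O$ and $Q_k$ and for $(R_k)\in\mathcal T$, consider
$$Z_k'=OR_kZ_kQ_k . \tag{14}$$
Each such point satisfies $A_k'Z_k'=\nu_kZ_k'$.

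For a connected class, the column-norm constraints are submersive in $Q_k$ by Lemma 2. For the other classes in (R1), they hold automatically. So the parameters for which (14) lies in $\mathcal M$ form a manifold, whose tangent space is again given by the linearized constraints. It remains to show that every $\dot Z\in\ker\mathcal H$ is a velocity of (14).

*The kernel equation.* By (6), $\dot A_kZ_k+(A_k-\nu_kI)\dot Z_k=Z_kD_k$ with $D_k$ diagonal. Hence $Z_k^TZ_kD_k=Z_k^T\dot A_kZ_k$ is symmetric, and $D_k$ is scalar for a connected class. For the other classes, each $z_i$ is an eigenvector of $E$ and $C_k$, and $z_i^T\dot\Sigma_lz_i=0$ for all $l$. This gives $D_k=0$. In both cases, write $D_k=\dot\nu_kI$. Since $\ker(A_k-\nu_kI)=\operatorname{range}Z_k$, we obtain
$$\dot Z_k(\ker Z_k)\subseteq\operatorname{range}Z_k,\qquad(\dot A_k-\dot\nu_kI)\Sigma_k+(A_k-\nu_kI)\dot\Sigma_k=0 . \tag{15}$$

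After subtracting a common infinitesimal rotation, we may assume that $\dot\Sigma$ is block diagonal with respect to the eigenspaces of $\Sigma$. Since $[C_k,\Sigma_k]$ vanishes identically, the skew part of the equation in (15) reads
$$[\dot E,\Sigma_k]+[E,\dot\Sigma_k]=0 .$$
The first term is block diagonal and the second has zero diagonal blocks, so both vanish. Thus each $\dot\Sigma_k$ is block diagonal, and $\dot\Sigma$ commutes with all $\Sigma_k$. Choose the cells so that $\dot\Sigma=\dot s_cI$ on each.

Compressing (15) to $\operatorname{range}\Sigma_k$ shows that the compression of $\dot\Sigma_k$ is $\sum_c\dot x_{kc}P_{kc}$, with $\dot x_{kc}$ as in the first equation of (13). The compression of $\dot\Sigma_k$ to $\ker\Sigma_k$ is zero. Taking traces yields the other two equations. By (R3), $\dot\Sigma=0$ and $\dot\Sigma_k=[\Omega_k,\Sigma_k]$ with block diagonal skew $\Omega_k$.

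*Removing the rotations.* On $V$, the tuple $(\Omega_k)$ is tangent to $\mathcal T$. On any other eigenspace with eigenvalue $s>0$, we have $\pi_k\Sigma_k=sP_k$ with $\sum_kP_k=I$ and $\sum_k\dot P_k=0$. There the skew matrix $\Omega=\sum_l\dot P_lP_l$ satisfies $[\Omega,P_k]=\dot P_k$ for all $k$.

Subtracting these velocities of (14) leaves $\dot\Sigma_k=0$. Together with the inclusion in (15), this gives $\operatorname{range}\dot Z_k\subseteq\operatorname{range}Z_k$. Hence $\dot Z_k=Z_k\Omega_k'$ for a skew $\Omega_k'$, which is also a velocity of (14). ∎

We finally compute the Hessian on $\mathcal Z_r$. Put $y_k=1/r_k$, $s_k=\pi_ky_k$, $s_0=0$, and $P_0=I-\sum_kP_k$. Points of $\mathcal Z_r$ are critical with $\nu_k=\psi_k(y_k)$. For $0\le l\le K$ with $l\ne k$, decompose
$$P_l\dot Z_k=T_{lk}Z_k+Y_{lk},\qquad T_{lk}=P_lT_{lk}P_k,\quad Y_{lk}Z_k^T=0 .$$

**Lemma 6.** *At a point of $\mathcal Z_r$, the form (7) equals*
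$$\begin{aligned}&-\sum_{k\ge1}\sum_{l\ne k}\frac{\nu_k+e(0)-e(s_l)}N\|Y_{lk}\|_F^2-\sum_{1\le k<l}s_ks_le(s_k)e(s_l)\|T_{lk}+T_{kl}^T\|_F^2\\&\qquad+\sum_{k\ge1}\frac{\pi_k}2\psi_k'(y_k)\|P_k\dot\Sigma_kP_k\|_F^2 .\end{aligned}$$

*Proof.* The matrices $Y_{lk}$ enter only the first sum of (7). The components $P_k\dot Z_k$ enter only its trace terms, where they give the last sum above. The first and third terms of (7) together contribute $s_k(e(s_l)-e(s_k))\|T_{lk}\|_F^2$. The second term contributes $-e(s_k)e(s_l)\|s_kT_{lk}+s_lT_{kl}^T\|_F^2$ for each pair, with $T_{k0}=0$. Now use $e(s_l)-e(s_k)=(s_k-s_l)e(s_k)e(s_l)$. ∎

## B Proofs in Section 2

### B.1 Proof of Theorem 1

*Local maximality.* Consider the larger manifold $\{Z:\|Z_k\|_F^2=N_k\text{ for all }k\}$. Points of $\mathcal Z_r$ are critical there, with Hessian form (7). By Lemma 6 and admissibility, this form is negative semidefinite. When $r_k=1$, the corresponding last term vanishes because $\operatorname{tr}\dot\Sigma_k=0$. The kernel is the tangent space of the orbit $\{[OZ_1Q_1\ \cdots\ OZ_KQ_K]\}$. So this orbit consists of regular maximizers, and $F$ is strictly smaller at nearby points outside it. Its intersection with $\mathcal M$ is $\mathcal Z_r$.

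*Sufficiency.* A block of class $k$ with $n$ vectors spanning $m$ dimensions satisfies
$$n/m=N_k/r_k . \tag{16}$$
Thus $\gcd(N_k,r_k)=1$ forces connectedness, while $r_k=N_k$ forces orthonormality. This gives (R1), and (R2) is vacuous. On private cells, (13) becomes $\psi_k'(y_k)\dot x_{kc}=\dot\nu_k$ with $\sum_c\dot x_{kc}=0$, so admissibility gives (R3). By Proposition 3, all points of $\mathcal Z_r$ are regular maximizers. Compactness yields (4).

*Necessity.* Suppose that $r_k<N_k$ and $q=\gcd(N_k,r_k)>1$. Choose $\bar Z\in\mathcal Z_r$ whose class $k$ is an orthogonal union of two tight frames $I_1$ and $I_2$, where $I_2$ has $N_k/q$ vectors in $r_k/q$ dimensions. Choose a basis $J$, an index $i'\in I_1\setminus J$, and an index $j\in I_2\cap J$. Obtain $Z^0$ by rotating $z_{i'}$ slightly toward $z_j$. Then $c_{ji'}\ne0$ and all $w_l$ vanish.

By Lemma 1, the trajectory stays near $\bar Z$ and converges to a critical point $Z^*$. Critical points near $\bar Z$ have the value $F(\bar Z)$ by the Łojasiewicz inequality, so $Z^*\in\mathcal Z_r$.

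By (9), the samples in $I_2$ always span $r_k/q$ dimensions. Let $P$ project onto their limiting span. Tightness gives $\|PZ_k^*\|_F^2=N_k/q=|I_2|$, so $P$ kills all samples in $I_1$. Therefore $c_{ji'}\to0$.

On the other hand, (9) reads $c_{ji'}^+=(\theta_{i'}/\theta_j)c_{ji'}$, and the multiplier equals one at $Z^*$. Linear convergence would make its deviations from one summable, so $c_{ji'}$ would have a nonzero limit. Hence the convergence is not linear. Since (4) implies the PŁ inequality, Lemma 1(i) shows that (4) fails. ∎

### B.2 Proof of Theorem 2

Convergence follows from Lemma 1. After discarding a null set, we may assume that $Z^*$ is a second-order point satisfying Proposition 2. Linear convergence follows once we verify (R1)–(R3).

**(i)** Take $a$ as in Lemma 7 below, which gives (R3). Let $x_j$ be the distinct nonzero eigenvalues of $\Sigma_k$, with multiplicities $p_j$.

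Suppose that class $k$ has an independent block of $m$ vectors. Its span is invariant under $\Sigma_k$. Let $q_j$ be the multiplicities on this span. Comparing traces gives
$$\sum_jq_jx_j=\frac{ma_k}{N_k}=\frac m{N_k}\sum_jp_jx_j .$$
By Lemma 7(ii), $q_j=mp_j/N_k$ for all $j$. Summing gives $N_k=\operatorname{rank}\Sigma_k\le d$, a contradiction. All blocks are therefore dependent, and Proposition 2(i) shows that all classes are connected.

If a shared cell were not an entire eigenspace, that eigenspace would contain a second cell orthogonal to it. By Lemma 7(i), the same classes would meet both cells, contrary to Lemma 5(ii). This proves (R2).

**(ii)** Let $Z^*\in\mathcal Z_r$. If $r_k<N_k$, every block of class $k$ is dependent by (16), so the class is connected. If $r_k=N_k$, it is orthonormal. Conditions (R2) and (R3) were checked in Appendix B.1. This proves the first claim.

For the second claim, let the classes be orthogonal. The nonzero eigenvalues of $\Sigma_k$ solve $\psi_k(y)=\nu_k$. If class $k$ moves within its span and $\dot\Sigma_k$ commutes with $\Sigma_k$, then (7) gives
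$$Q=\frac{\pi_k}2\operatorname{tr}\big(\psi_k'(\Sigma_k)\dot\Sigma_k^2\big). \tag{17}$$
Suppose that there are two nonzero eigenvalues $y_+>y_-$. By (3),
$$y_+y_-=\tau^2/\pi_k,\qquad y_-\psi_k'(y_-)=-y_+\psi_k'(y_+)>0 .$$
If the span of one block contained unit eigenvectors $u_\pm$ for both, a corrected direction would realize $\dot\Sigma_k=u_-u_-^T-u_+u_+^T$. Then (17) would give $Q>0$.

So each block lies in one eigenspace. Its eigenvalue is $1/N_k$ if the block is independent, and is larger otherwise. By Proposition 2(i), $y_-=1/N_k$, and the samples in that eigenspace are orthonormal. If there were two of them, the direction $\dot z_i=z_j$ would give $Q>0$. Hence there is exactly one, and $y_+=(N_k-1)/(pN_k)$, where $p$ is the multiplicity of $y_+$. This contradicts (5).

Therefore $\Sigma_k=P_k/r_k$. If $r_k\ge2$, moving one sample within the span gives $\psi_k'(1/r_k)\le0$ by (17), and (5) makes the inequality strict. So $r$ is admissible.

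For the third claim, suppose that a shared cell $c$ exists. By Lemma 5(i), $\Sigma\succ0$. Then (11) gives $N\ge\sum_k\operatorname{rank}\Sigma_k>d$, which excludes $d\ge N$. If $K=2$, the two covariances commute, so $c$ is a line with $s_c=\pi_1x_{1c}+\pi_2x_{2c}$. But $\nu_k>0$ and (8) give $x_{kc}>s_c$ for both classes, a contradiction.

**(iii)** A private cell has $s_c\le\pi_k<1/d\le\lambda_{\max}(\Sigma)$. So the top eigenspace contains a shared cell. Lemma 5(i) gives $\Sigma=I/d$, and hence all cells are shared.

By (8), $\Sigma_k=P_k/r_k$ for a projector of rank $r_k\le d<N_k$. As in (16), all blocks are dependent, so all classes are connected. Lemma 5(ii) now gives $r_k=1$. Among positive semidefinite matrices $S$ of trace one, $\log\det(I+S/\tau)$ is largest exactly at $I/d$ and smallest exactly at rank one. Thus $Z^*$ is a global maximizer.

By (11), the representatives in each cell are dependent. Proposition 2(ii) shows that there is only one cell, which gives (R2). The last two equations of (13) then give (R3). ∎

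### B.3 Proof of Proposition 1

Since $\pi_1=1/2$, rank-one classes satisfy $\Sigma=I/2$ exactly when classes 2 and 3 lie on the line orthogonal to class 1. By the extremal property just used, these configurations are the global maximizers. The analytic function $F$ has finitely many critical values on $\mathcal M$. Hence every trajectory starting above all nonmaximal critical values converges to a global maximizer.

In (10), take the representatives of classes 1 and 2 as the basis, and let $g=c_{13}$. This coefficient vanishes at all global maximizers. A rigid rotation of class 3 changes $g$ to first order and keeps $w=0$. By Lemma 4 and the covering argument of Proposition 2, almost every such trajectory has $\hat g\ne0$ once it stays in one of the balls. The multipliers tend to one, so $|g(Z^t)|^{1/t}\to1$. As $|g(Z^t)|=O(\|Z^t-Z^*\|_F)$, the convergence is not linear. ∎

### B.4 Proof of Theorem 3

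Every iterate of class $k$ has the form $z_i=Mx_i/\|Mx_i\|$ with $M$ invertible. Apply Lemma 8 below to each class with failure probability $\delta/K$, and choose $C$ so that $\xi\le1/(4d)$. Then (18) holds at every iterate and, by continuity, at $Z^*$.

Suppose that $Z^*\in\mathcal Z_r$. Let $B=P_kBP_k$ be symmetric and traceless, and put $\mathcal L=N_k^{-1}\sum_i\|\Pi_{z_i}Bz_i\|^2$, with the sum over class $k$. The quantities $z_i^TBz_i$ have mean zero and mean square $y_k\|B\|_F^2-\mathcal L$. Hence (18) gives
$$\mathcal L\ge\tfrac13(y_k-\xi)\|B\|_F^2\ge\tfrac14y_k\|B\|_F^2 .$$
A disconnected class would admit a nonzero such $B$ that is scalar on each block, and this $B$ has $\mathcal L=0$. So all classes are connected. As in Appendix B.1, $Z^*$ is a regular maximizer and the convergence is linear.

The terms in Lemma 6 involve mutually orthogonal components of the tangent vector, and we bound them separately.

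- The first sum gives eigenvalues of $-\mathcal H$ that are at least $\nu_k=\psi_k(y_k)$.
- Since $\|T_{lk}Z_k\|_F^2=Ns_k\|T_{lk}\|_F^2$, the nonzero eigenvalues from the second sum are $(s_k+s_l)e(s_k)e(s_l)$.
- The adjoint of $\dot Z_k\mapsto P_k\dot\Sigma_kP_k$ sends $B$ to $(2\Pi_{z_i}Bz_i/N_k)_i$. This has squared norm $4\mathcal L/N_k\ge y_k\|B\|_F^2/N_k$. So the nonzero eigenvalues from the third sum are at least $\frac12y_k|\psi_k'(y_k)|$.

By Lemma 1(iii), the eigenvalues of $D\Phi(Z^*)$ other than one lie in $(0,\lambda]$, where $\lambda=1-\frac56\eta\omega$.

In a chart centered at $Z^*$, the iterates satisfy $u^{t+1}=D\Phi(Z^*)u^t+O(\|u^t\|^2)$. Let $q=\limsup_t\|u^t\|^{1/t}<1$. The component with eigenvalue one tends to zero, so it is a tail sum of quadratic errors and has rate at most $q^2$. The other components have rate at most $\max\{\lambda,q^2\}$. Thus $q\le\max\{\lambda,q^2\}$, which gives $q\le\lambda$.

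In the balanced case, put $D=(1+\epsilon^2)(K+\epsilon^2)$. The three terms of $\tau\omega$ are
$$\frac{\epsilon^2(K-1)}D,\qquad\frac{2\epsilon^2}{(1+\epsilon^2)^2},\qquad\frac{\epsilon^2(K-1)(K-\epsilon^4)}{2D^2}.$$
For $\epsilon\le1$, each is at least $\epsilon^2/72$. This proves the last claim. ∎

## C Auxiliary Results

The *type* of a cell $c$ is the vector $\rho=(r_{kc}/m_c)_{k=1}^K$. There are finitely many types.

**Lemma 7.** *For almost every $a$ near $\mathbf 1$, every second-order point has the following properties.*

*(i) Cells in the same eigenspace of $\Sigma$ have the same type.*

*(ii) The distinct nonzero eigenvalues of each $\Sigma_k$ are linearly independent over $\mathbb Q$.*

*(iii) Condition (R3) holds.*

*Proof.* Solving (8) for $x$ gives
$$X(s,\nu_k)=\frac{\tau+s}{1-\nu_k(\tau+s)}-\tau,\qquad 0<\tau+s<1/\nu_k.$$
This function has positive partial derivatives and is strictly convex in $s$. The eigenvalue $s_c$ of a cell of type $\rho$ is a root of
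$$h_\rho(s,\nu)=\sum_{k:\,\rho_k>0}\pi_k\rho_kX(s,\nu_k)-s,$$
which has at most two roots. The radii are then
$$a_k=\sum_cr_{kc}X(s_c,\nu_k).$$
So $\nu\mapsto a$ is a finite-valued semialgebraic correspondence between subsets of $\mathbb R^K$. It maps semialgebraic null sets to null sets, since these have dimension less than $K$. We discard three kinds of $\nu$.

*Double roots.* A double root means that $\min_sh_\rho=0$. Since $h_\rho$ increases strictly with $\nu_k$ when $\rho_k>0$, this happens at most once on each line in that coordinate direction. Outside this null set, the roots are locally analytic in $\nu$.

*Common roots.* Suppose that two different types have a common root $s$, and let $S$ be the union of their supports. The vector $(s,(X(s,\nu_k))_{k\in S})$ satisfies two independent linear equations. It thus lies in a space of dimension $|S|-1$, and it determines $(\nu_k)_{k\in S}$ by (8). These $\nu$ form a null set, which proves (i).

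*Rational relations.* By Lemma 5(i), the nonzero eigenvalues of $\Sigma_k$ are among the roots $y_\pm$ of $\psi_k(y)=\nu_k$ and one value $X(s_c,\nu_k)$ from a shared cell. These are linearly independent analytic functions of $\nu$. Indeed, changing $\nu_l$ for another class meeting $c$ changes $s_c$ and fixes $y_\pm$. Changing $\nu_k$ changes $y_+$ and fixes $y_+y_-$. So each of the countably many rational relations holds only on a semialgebraic null set. This proves (ii).

Finally, there are finitely many lists of cell dimensions, types, and root choices. Each defines a smooth map $a(\nu)$ where its roots are simple. By Sard's theorem, we may discard the critical values of these maps. The first two equations in (13) are the linearizations of $x_{kc}=X(s_c,\nu_k)$ and $h_\rho=0$, and the third says that $Da(\nu)\dot\nu=0$. Hence $\dot\nu=0$, and then $\dot s=\dot x=0$. ∎

**Lemma 8.** *Let $x_1,\dots,x_n$ be independent samples of a nondegenerate centered Gaussian on $\mathbb R^d$. With probability at least $1-\delta$, the following holds for all invertible $M$ and all symmetric $B$. The vectors $z_i=Mx_i/\|Mx_i\|$ satisfy*
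$$\frac1n\sum_i(z_i^TBz_i)^2-\Big(\frac1n\sum_iz_i^TBz_i\Big)^2\le\frac2n\sum_i\|\Pi_{z_i}Bz_i\|^2+\xi\|B\|^2, \tag{18}$$
*where $\xi=C_0\sqrt{(d^2+\log(1/\delta))/n}$ for an absolute constant $C_0$.*

*Proof.* Let $x$ be any nondegenerate centered Gaussian, and put $z=x/\|x\|$ and $h(x)=z^TBz$. We first show that
$$\operatorname{Var}h(x)\le2\,\mathbb E\|\Pi_zBz\|^2 . \tag{19}$$
Following the rotation method of Maurey and Pisier (Pisier, 1986), let $x'$ be an independent copy of $x$. Set $x_t=x\cos t+x'\sin t$ with $t$ uniform on $[0,2\pi]$. The pair $(x_t,x_{t+\pi/2})$ has the law of $(x,x')$, so
$$\operatorname{Var}h(x)=\tfrac12\mathbb E\big(h(x_t)-h(x_{t+\pi/2})\big)^2\le2\,\mathbb E\operatorname{Var}_th(x_t).$$

Condition on $x$ and $x'$. Identify their span with $\mathbb C$, using an orthonormal basis that diagonalizes the compression of $B$. With $z_t=x_t/|x_t|$ and $\zeta=z_t^2$, there are constants $b_0,b_1$ such that
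$$h(x_t)=b_0+b_1\operatorname{Re}\zeta,\qquad\|\Pi_{z_t}Bz_t\|^2\ge b_1^2(\operatorname{Im}\zeta)^2 .$$
After choosing the orientation, $x_t=\alpha e^{it}+\beta e^{-it}$ with $|\alpha|>|\beta|$. Then $\zeta=(\alpha u+\beta)/(\bar\beta u+\bar\alpha)$ at $u=e^{2it}$, and this function is holomorphic on the closed unit disc. The mean value property gives $\mathbb E_t\zeta=m$ and $\mathbb E_t\zeta^2=m^2$, where $m=\beta/\bar\alpha$. Hence
$$\operatorname{Var}_t\operatorname{Re}\zeta=\frac{1-|m|^2}2\le\frac{1-\operatorname{Re}(m^2)}2=\mathbb E_t(\operatorname{Im}\zeta)^2,$$
which proves (19).

For all $M$ and $B$, the strict sublevel and superlevel sets of $x\mapsto h(Mx)$ have the form $\{x:x^TSx>0\}$. This family has VC dimension at most $d(d+1)/2$. By the uniform law of large numbers (Vershynin, 2018, Section 8.3) and the bounded differences inequality, with probability at least $1-\delta$ the empirical and true measures of all these sets differ by $O(\sqrt{(d^2+\log(1/\delta))/n})$.

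For $\|B\|\le1$, integration over levels gives the same bound for the means of $z^TBz$, $(z^TBz)^2$, and $z^TB^2z$. Since $\|\Pi_zBz\|^2=z^TB^2z-(z^TBz)^2$, applying (19) to $Mx$ proves (18). ∎
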